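# A Sharp Delay Threshold for Forwarding in the Binary-Symmetric Parallel-Relay Network with a Very Noisy First Hop

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much decoding delay is needed to improve on uncoded forwarding in the binary-symmetric parallel-relay network. The source sends one bit per channel use through $K$ relays, with cross-over probability $p_s$ on every first-hop link and $p_d$ on every second-hop link. We compare schemes by the exponent at which the worst bit error probability decays in $K$. Below a critical delay, forwarding has exactly the best exponent among all causal schemes, even those with unlimited memory. For fixed $p_d\in(0,\frac12)$ and $p_s\to\frac12$, we show that this delay is $(4+o(1))(1-2p)^{-2}\ln\frac{1}{1-2p}$, where $p$ is the end-to-end cross-over probability. For fixed $p_s$ and $p_d\to\frac12$, the best limiting factor by which bounded delays multiply the exponent is $\max_{k\ge1}k(1-2p_s)^{2k-2}$.

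## 1 Introduction

This paper concerns the trade-off between delay and the number of relays in the binary-symmetric parallel-relay (BSPR) network of Ong, Johnson, and Kellett [1, 2]. They showed that an uncoded source and forwarding relays deliver one bit per channel use almost instantly, with an error probability that decays exponentially in the number of relays $K$. Their coded schemes all have infinite delay. We ask whether a finite delay can raise the exponent, and hence reduce the number of relays needed.

Let all links within a hop be equally noisy, and write $\theta=1-2p_s$ and $\rho=1-2p_d$. We show that, for fixed $\rho\in(0,1)$ and $\theta\to0$, the smallest delay at which any scheme has a larger exponent than forwarding is

$$d^*=(4+o(1))\,\frac{\ln(1/\theta)}{\theta^2\rho^2}. \tag{1}$$

Below this delay the gain from coding is exactly zero. At the threshold, forwarding is beaten by relays that add one received bit, modulo 2, to each of the next $d-1$ bits.

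Uncoded transmission is exactly optimal in a Gaussian sensor network [3], and this led the authors of [1] to suggest that it might be optimal in other parallel networks. The two extremes of delay are classical. Error exponents for many sensors and a single observation are treated in [4]. For unlimited block length and noiseless links, they are given by the solution of the CEO problem [5]. Improvements to the cut-set bound for parallel relays, most recently [6], also allow unlimited delay.

For finite delay, structural results on real-time multiterminal codes appear in [7]. The closest work to ours is that of Asnani and Weissman [8], who use dynamic programming to study when symbol-by-symbol coding is optimal on a single link with finite lookahead. We know of no earlier converse for the BSPR network that depends on the delay.

Table 1 summarizes our findings. Theorems 1 and 2 give delays up to which forwarding is optimal, Theorem 3 gives a delay at which it is beaten, and Theorem 4 combines the last two to give (1). Theorem 5 shows that the answer changes when only the second hop is very noisy.

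Table 1: The best exponent $E(d)$ at delay $d$, compared with the forwarding exponent $E_{\rm F}$

| Links | Delay | Best exponent |
|---|---|---|
| Any $p_d$ | $d\ge2$ and $(1-3\theta^2)(1-\theta^2)^{2d-3}\ge2\theta^2$ | $E_{\rm F}$ |
| $p_d$ fixed, $p_s\to\frac12$ | $d\le(4-\epsilon)(\theta\rho)^{-2}\ln(1/\theta)$ | $E_{\rm F}$ |
| $p_d$ fixed, $p_s\to\frac12$ | $d\ge(4+\epsilon)(\theta\rho)^{-2}\ln(1/\theta)$ | Above $E_{\rm F}$ |
| $p_s$ fixed, $p_d\to\frac12$ | $d\to\infty$, after the limit in $p_d$ | Asymptotic to $E_{\rm F}\max_k k\theta^{2k-2}$ |

## 2 Channel Model and Notation

Symbols take values in $\{\pm1\}$, so modulo-2 addition becomes multiplication. Logarithms are natural. At time $t$, the source sends $U[t]$, and relay $i\in[1,K]$ receives $V_i[t]=U[t]Z_i[t]$. The relay sends $X_i[t]$, and the destination receives $Y_i[t]=X_i[t]Z_i'[t]$. All noise variables are independent, with
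$$\mathbb E Z_i[t]=\theta=1-2p_s,\qquad \mathbb E Z'_i[t]=\rho=1-2p_d .$$
We assume $0<p_s,p_d<\frac12$ throughout, and write $q=\theta^2$.

The source observes independent uniform bits $W_1,W_2,\dots$. In a *scheme with delay $d\ge1$*,

- $U[t]$ is any function of $W_1,\dots,W_t$;
- $X_i[t]$ is any function of $V_i[1],\dots,V_i[t-1]$;
- the estimate $\hat W_t$ is any function of the destination's received signals up to time $t+d$.

These functions may depend on $i$, $t$, and $K$. Let $P_e=\sup_t\Pr\{\hat W_t\ne W_t\}$, and define
$$E(d)=\limsup_{K\to\infty}-\frac1K\ln\inf P_e ,$$
where the infimum is over schemes with $K$ relays and delay $d$. The function $E(d)$ is nondecreasing.

Uncoded forwarding sets $U[t]=W_t$ and $X_i[t]=V_i[t-1]$. It has $d=1$, which is counted as two channel uses in [1]. Its end-to-end cross-over probability $p$ satisfies $1-2p=\theta\rho$, and majority decoding has exponent
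$$E_{\rm F}=-\tfrac12\ln(1-\theta^2\rho^2).$$
The *critical delay* is $d^*=\min\{d:E(d)>E_{\rm F}\}$.

## 3 Upper Bounds to the Exponent

### 3.1 Reduction to One Relay

Consider one relay over $n$ channel uses, with time written as a subscript. Let $U_1,\dots,U_n$ be independent and uniform. The relay has an independent finite random state $G$, and $X_s$ is a function of $(G,V_1,\dots,V_{s-1})$. Define
$$O_t=(G,Y_1,\dots,Y_{\min\{t+d,n\}}),\qquad O=O_n,\qquad m_t=\mathbb E[V_t\mid O_t,U_{-t}],$$
where $U_{-t}$ lists all inputs except $U_t$. Let $B(x)=-\frac12\ln(1-qx)$, so that $E_{\rm F}=B(\rho^2)$.

The next lemma reveals all other source symbols to the destination, as in [5], and then applies the change of measure of [9].

**Lemma 1.** *If $\sum_{t=1}^n\mathbb EB(m_t^2)\le nE_0$ for every $n$ and every relay, then $E(d)\le E_0$.*

*Proof.* We first deal with coding at the source. Fix $n>d$, choose $j$ with $(2^n-1)^j<2^{jn-d}$, and put $T=jn$. It suffices to consider schemes with $P_e<2^{-T}/T$.

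In such a scheme, $U[1],\dots,U[T]$ determine $W_1,\dots,W_{T-d}$, since a collision would cause an error among these bits with probability at least $2^{-T}$. So there are at least $2^{T-d}$ possible input sequences of length $T$. By the choice of $j$, some prefix of length $t_0\le T-n$ can be followed by every $u\in\{\pm1\}^n$.

By re-encoding its estimates, the destination can estimate $U[t_0+t]$ at time $t_0+t+d$. Given the prefix and $u$, this estimate is wrong with probability at most $2^TTP_e$. Give the destination each relay's first $t_0$ received symbols, and take these as that relay's state $G$.

Fix $u$ and $t\le n-d$. For one relay, let $P$ and $P'$ be the laws of $O_t$ under $u$ and under $u$ with its $t$-th symbol flipped. Put $M=(P+P')/2$. By Bayes' rule,
$$z:=\frac{P-P'}{P+P'}=\theta u_tm_t .$$
Let $\tau=\operatorname{artanh}z$ and $\omega=z/\tau$, with $\omega=1$ when $z=0$. Define the law $R=M\omega/\mathbb E_M\omega$. Since $\mathbb E_Mz=0$, we have $\mathbb E_R\tau=0$. Also $P=Me^{\tau}/\cosh\tau$ and $P'=Me^{-\tau}/\cosh\tau$. Therefore
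$$D(R\|P)=D(R\|P')=\mathbb E_R\ln(\omega\cosh\tau)-\ln\mathbb E_M\omega .$$
As $|\tau|$ grows, $\omega$ decreases and $\omega\cosh\tau=\sinh\tau/\tau$ increases. By Chebyshev's association inequality, the first term is at most $\mathbb E_M\ln(\omega\cosh\tau)$. By Jensen's inequality, the second is at most $-\mathbb E_M\ln\omega$. So both divergences are at most
$$b(u,t):=\mathbb E_M\ln\cosh\tau=\mathbb E[B(m_t^2)\mid U_{-t}=u_{-t}].$$

Averaging over $u$ and $t\le n-d$ gives a pair $(u,t)$ for which the sum of $b(u,t)$ over the relays is at most $KnE_0/(n-d)$. The relays are independent under either hypothesis, and $|\ln(R/P)|$ and $|\ln(R/P')|$ are bounded in terms of $\theta$ alone.

Apply Chebyshev's inequality under the product of the laws $R$. With probability at least $\frac12$, both product likelihoods are at least $\exp[-KnE_0/(n-d)-C\sqrt K]$ times this product law, where $C=C(\theta)$. The two error probabilities therefore sum to at least half of this exponential. Hence $E(d)\le nE_0/(n-d)$, and we let $n\to\infty$. □

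We will use two standard facts.

*Comparison.* If $Z\in\{\pm1\}$ has mean $\theta$ and is independent of $(A,F,V)$, with $V\in\{\pm1\}$, then $I(A;VZ|F)\le qI(A;V|F)$ [10, 11]. In our experiment, $U_s=V_sZ_s$ with $Z_s$ independent of $(V_1,\dots,V_n,O)$. So, for $s\ne t$, the information about $V_t$ does not decrease if we withhold $U_s$ and instead reveal $V_s$ with probability $q$. This can be applied one coordinate at a time.

*Pinsker's inequality.* If $F$ is a function of $F'$, then
$$\mathbb E\big(\mathbb E[V_t|F']-\mathbb E[V_t|F]\big)^2\le2\big(I(V_t;F')-I(V_t;F)\big). \tag{2}$$

Now choose integers $k\ge1$ and $l\ge d-1$ such that $\eta:=lq/k$ satisfies $2q+\eta<1$. Define a window and a base observation:
$$\Omega_t=\{s\in[1,n]:t-k<s<t+d,\ s\ne t\},\qquad A_t=(O_t,U_1,\dots,U_{t-k}).$$
By causality, $m_t=\mathbb E[V_t|A_t,U_{\Omega_t}]$. Put
$$I_t=I(V_t;A_t,U_{\Omega_t}),\qquad g_t=I_t-I(V_t;A_t),\qquad\sigma_t=\mathbb E(m_t^2-\rho^2)^2 .$$

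Let $J_t(x)=I(V_t;O,V_S|S)$, where the random set $S$ contains each $s\le t+l$, $s\ne t$, independently with probability $x$. The function $J_t$ is nondecreasing, and $J_t(q)\ge I_t$ by comparison. Hence
$$\Lambda_t:=\int_q^{1-\eta}(J_t(x)-I_t)\,dx\ \ge\ (1-\eta-2q)\,(J_t(2q)-I_t)\ \ge\ 0. \tag{3}$$

The next lemma weighs the gain $g_t$ from nearby source symbols against two losses, $\Lambda_t$ and $\sigma_t$. Its proof adapts the area theorem for extrinsic information [12] to a deadline.

**Lemma 2.** *Let $q\le\frac13$ and $\kappa=(1-3q)/12$. Suppose that, for every $n$ and every relay,*
$$(q+\eta)\sum_tg_t\le\sum_t\Lambda_t+\kappa\sum_t\sigma_t. \tag{4}$$
*Then $E(d)=E_{\rm F}$.*

*Proof.* Let $\Phi(x)=\sum_{j\ge1}x^j/(2j(2j-1))$. Then $I_t=\mathbb E\Phi(m_t^2)$, and the second-hop link has capacity $\Phi(\rho^2)$. So $I(V_1,\dots,V_n;O)\le n\Phi(\rho^2)$.

Expand this mutual information by the chain rule, ordering the indices by $sq/k+\xi_s$, where the $\xi_s$ are independent and uniform on $[0,1]$. Since the $V_s$ are independent, the term for $t$ is the information about $V_t$ in $O$ and the preceding $V_s$.

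Given $\xi_t=\xi$, the other indices precede $t$ independently, with probabilities $\xi+(t-s)q/k$ truncated to $[0,1]$. Every $s\le t-k$ precedes $t$ with probability at least $q$, so the term is at least $I_t-g_t$ by comparison. If $\xi\ge q+\eta$, every $s\le t+l$ precedes $t$ with probability at least $\xi-\eta$, so the term is at least $J_t(\xi-\eta)$. Integrating over $\xi$ gives
$$\sum_t\big[I_t-(q+\eta)g_t+\Lambda_t\big]\le n\Phi(\rho^2). \tag{5}$$

Next, the ratio
$$r(x):=\frac{\Phi'(x)}{B'(x)}=\frac{1-qx}{q}\sum_{j\ge0}\frac{x^j}{2j+1}$$
has nonnegative Taylor coefficients when $q\le\frac13$. Thus $r'\ge(\frac13-q)/q$. Since $B'\ge q/2$, for all $x\in[0,1]$,
$$\Phi(x)-\Phi(\rho^2)-r(\rho^2)\big(B(x)-E_{\rm F}\big)=\int_{\rho^2}^xB'(y)\big(r(y)-r(\rho^2)\big)dy\ge\kappa(x-\rho^2)^2. \tag{6}$$
Set $x=m_t^2$, take expectations, and sum over $t$. Then (4) and (5) give $\sum_t\mathbb EB(m_t^2)\le nE_{\rm F}$, and Lemma 1 applies. □

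**Remark 1.** Using only $g_t\le I_t$ in (5) gives $(1-q-\eta)\sum_tI_t\le n\Phi(\rho^2)$. Since $r$ is increasing, $\Phi(\rho^2)\le r(\rho^2)E_{\rm F}$. Letting $k\to\infty$ and using (6) and Lemma 1 shows that $E(d)\le E_{\rm F}/(1-q)$ at every delay, when $q\le\frac13$.

### 3.2 An Explicit Bound

**Theorem 1.** *Let $d\ge2$ satisfy $(1-3q)(1-q)^{2d-3}\ge2q$. Then $E(d)=E_{\rm F}$ for every $p_d$.*

*Proof.* The condition implies $q\le\frac15$. Take $k=l=d-1$, so that $\eta=q$ and $|\Omega_t|\le2d-3$. Let $S$ contain each element of $\Omega_t$ independently with probability $q$. Then
$$\begin{aligned}J_t(2q)&\ge I(V_t;A_t,V_S,U_{\Omega_t}|S)\\&\ge I(V_t;A_t,V_S|S)+\Pr\{S=\emptyset\}\,g_t\\&\ge I_t+(1-q)^{2d-3}g_t .\end{aligned}$$
The first and last steps use comparison. The middle step discards $U_{\Omega_t}$ unless $S$ is empty. By (3), $\Lambda_t\ge2qg_t$, which gives (4). □

For example, forwarding is optimal up to delay 30 when $p_s=0.4$, and up to delay 194 when $p_s=0.45$, whatever the value of $p_d$.

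### 3.3 A Tighter Bound for a Very Noisy First Hop

For small $\theta$, Theorem 1 reaches a delay of about $\theta^{-2}\ln(1/\theta)$. Using the loss $\sigma_t$ as well gains a factor of about $4/\rho^2$ for fixed $\rho$.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a $\theta_0>0$ such that $E(d)=E_{\rm F}$ whenever $\theta\le\theta_0$, $\rho\le1-\epsilon$, and*
$$d\le\frac{(4-\epsilon)\ln(1/\theta)}{\theta^2(\rho+480\theta/\epsilon)^2}. \tag{7}$$

The idea is that a relay with small losses leaves the destination with posterior means of size about $\rho$. The source symbols in a window cannot distinguish two such posteriors too reliably. The following lemma makes this precise, using a sequential coupling in the manner of Marton [13].

**Lemma 3.** *Let $\theta\le\frac14$, and let $(V_1,\dots,V_N)$ have any law on $\{\pm1\}^N$. Put $\alpha_s=\mathbb E[V_s|V_1,\dots,V_{s-1}]$ and $Q=\sum_s\mathbb E\alpha_s^2$. Then $h(u)=\mathbb E\prod_s(1+\theta u_sV_s)$ satisfies*
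$$-\ln h(u)\le\tfrac12\theta^2Q+3\theta\sqrt Q+N\theta^4+1 \tag{8}$$
*for more than three quarters of all $u\in\{\pm1\}^N$.*

*Proof.* Suppose that (8) fails on at least a quarter of the cube. Let $\tilde U$ be uniform on the set where it fails, and put $\beta_s=\mathbb E[\tilde U_s|\tilde U_1,\dots,\tilde U_{s-1}]$. The chain rule and Pinsker's inequality give $\sum_s\mathbb E\beta_s^2\le2\ln4<3$.

Couple $\tilde U$ and $V$ one coordinate at a time. Given both pasts, let $(\tilde U_s,V_s)=(u,v)$ with probability
$$\tfrac14(1+\beta_su)(1+\alpha_sv)(1+\theta\zeta_s),\qquad\zeta_s=(u-\beta_s)(v-\alpha_s).$$
This is nonnegative because $|\zeta_s|\le4$, and it preserves both marginal laws. The joint law has density $\prod_s(1+\theta\zeta_s)$ with respect to the product of the marginals. Changing measure and applying Jensen's inequality gives
$$-\mathbb E\ln h(\tilde U)\le\sum_s\mathbb E\big[\ln(1+\theta\zeta_s)-\ln(1+\theta\tilde U_sV_s)\big]. \tag{9}$$

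Condition on both pasts, drop the subscript, and put $\nu=(1-\alpha^2)(1-\beta^2)$. Under the product law, the first three moments of $\zeta$ are $0$, $\nu$, and $4\alpha\beta\nu$, and the fourth is at most $\frac{16}9$. Since $(1+x)\ln(1+x)\le x+\frac{x^2}2-\frac{x^3}6+\frac{x^4}3$, under the coupling we have
$$\mathbb E\ln(1+\theta\zeta)\le\tfrac12\theta^2\nu+\tfrac23\theta^3|\alpha\beta|+\tfrac{16}{27}\theta^4 .$$
We also have
$$\mathbb E\ln(1+\theta\tilde UV)=\tfrac12\ln(1-\theta^2)+(\alpha\beta+\theta\nu)\operatorname{artanh}\theta .$$
For $\theta\le\frac14$, the first expectation minus the second is at most
$$\tfrac12\theta^2(1-\nu)+\tfrac32\theta|\alpha\beta|+\theta^4 .$$
Use $1-\nu\le\alpha^2+\beta^2$, sum over $s$, and apply the Cauchy–Schwarz inequality. The right side of (9) is then at most the right side of (8). This contradicts the choice of $\tilde U$. □

*Proof of Theorem 2.* Set
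$$k=\lceil\epsilon d/8\rceil,\quad l=d+k,\quad w=(1+\epsilon/8)d,\quad\gamma=120\theta/\epsilon,\quad\rho_1=\rho+\gamma,\quad L=\ln(1/\theta).$$
Then $q+\eta\le10q/\epsilon$. Every window has at most $w$ elements, and every index lies in at most $w$ windows. By (7),
$$w\theta^2(\rho+4\gamma)^2\le(4-\epsilon/2)L. \tag{10}$$
Take $\theta_0$ small enough that $q\le\frac1{30}$, $2q+\eta\le\frac12$, and $\rho_1\le1-\epsilon/2$. We will use the elementary inequality
$$(|m|-\rho_1)_+\le|m^2-\rho^2|/\rho_1. \tag{11}$$

Fix $t$ and write $\Omega=\Omega_t$. Give each $s\in\Omega$ an independent uniform label $x_s\in[0,1]$, and let $S=\{s:x_s\le q\}$. Call $s$ *regular* if $q<x_s\le1-\eta-q$.

Let $F$ consist of $A_t$, $V_S$, the set $S$, the set of regular indices, and the order of the labels. It takes finitely many values. Put $a=\mathbb E[V_t|F]$. Revealing a random subset in this way is the pinning technique of [14].

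*Step 1: $a$ is close to $m_t$.* By comparison, $I(V_t;F)\ge I_t$ and $I(V_t;F,U_\Omega)\le J_t(2q)$. Apply (2) to compare both $a$ and $m_t$ with $\mathbb E[V_t|F,U_\Omega]$. Together with (3), this gives
$$\mathbb E(a-m_t)^2\le8(J_t(2q)-I_t)\le16\Lambda_t. \tag{12}$$

*Step 2: large posterior means are rare.* For $s\in\Omega$, let $\alpha_s$ be the conditional mean of $V_s$ given $F$ and the $V_{s'}$ with smaller labels. Let $\hat\alpha_s$ be its conditional mean given the labels, $O$, the $V_{s'}$ with smaller labels, and all $U_{s'}$ with $s'\le s+l$, $s'\ne s$.

When $s$ is regular, the conditioning in $\hat\alpha_s$ contains that in $\alpha_s$. It also contains $(A_s,U_{\Omega_s})$. Every element of $\Omega$ is at most $s+l$. So, given $x_s=x$, comparison shows that this conditioning carries information at most $J_s(x+q)$ about $V_s$. By (2),
$$\mathbb E[(\hat\alpha_s-m_s)^2;\ s\text{ regular}]\le2\int_q^{1-\eta-q}(J_s(x+q)-I_s)\,dx\le2\Lambda_s .$$
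Put $\Delta=\sum_{s\text{ regular}}(|\alpha_s|-\rho_1)_+^2$. Jensen's inequality and (11) give
$$\mathbb E\Delta\le\sum_{s\in\Omega}\big(4\Lambda_s+2\sigma_s/\rho_1^2\big). \tag{13}$$

Let $\mathcal E$ be the event that at most $\gamma^2w$ indices are not regular. It depends only on the labels. Each index fails to be regular with probability $2q+\eta\le\gamma^2/2$, so $\Pr\{\mathcal E\}\ge\frac12$.

Call a value of $F$ *good* if $\mathcal E$ holds and $\mathbb E[\Delta|F]\le\gamma^2w$. Markov's inequality gives
$$\Pr\{\mathcal E\text{ holds and }F\text{ is not good}\}\le\mathbb E\Delta/(\gamma^2w). \tag{14}$$
For good $F$, Minkowski's inequality gives $\sum_{s\in\Omega}\mathbb E[\alpha_s^2|F]\le w(\rho+3\gamma)^2$.

*Step 3: good values of $F$ give nearly the same $a$.* Given $F$, the vector $U_\Omega$ is $V_\Omega$ multiplied by independent noise of mean $\theta$. Its density with respect to the uniform law is therefore the function $h$ of Lemma 3. Apply that lemma in the order of the labels. By (10) and $2\theta^2\le\gamma^2$, for good $F$ this density is at least $e^{-H}$ on more than three quarters of the cube, where
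$$H=(2-\epsilon/4)L+6\sqrt L+1 .$$

Let $e(f)=\mathbb E[(a-m_t)^2|F=f]$. Take two good values $f,f'$ with the same $A_t$. Under both, $m_t$ is the same function of $U_\Omega$. Both densities are at least $e^{-H}$ on half of the cube, so
$$(a(f)-a(f'))^2\le4e^H\big(e(f)+e(f')\big).$$

Write $[x]$ for $x$ truncated to $[-\rho_1,\rho_1]$. For each value of $A_t$, choose a good $f'$ that minimizes $e$, and set $\bar a=[a(f')]$. If there is no good value, set $\bar a=0$. Thus $\bar a$ is a function of $A_t$.

We have $([a]-\bar a)^2\le8e^He(F)$ for good $F$, and $([a]-\bar a)^2\le4\rho_1^2$ always. By (12)–(14),
$$\mathbb E[([a]-\bar a)^2;\mathcal E]\le128e^H\Lambda_t+\frac1{\gamma^2w}\sum_{s\in\Omega_t}(16\Lambda_s+8\sigma_s). \tag{15}$$

*Step 4: the losses exceed the gain.* We have $g_t=I(V_t;U_\Omega|A_t)$. This is at most the expected divergence of the binary law with mean $m_t$ from the one with mean $\bar a$. Bounding divergence by $\chi^2$-divergence gives
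$$g_t\le\frac{\mathbb E(m_t-\bar a)^2}{1-\rho_1^2}\le\frac4\epsilon\,\mathbb E[(m_t-\bar a)^2;\mathcal E],$$
because $(m_t,\bar a)$ is independent of the labels. Also,
$$|m_t-\bar a|\le(|m_t|-\rho_1)_++|m_t-a|+|[a]-\bar a| .$$
Use (11), (12), and (15), and sum over $t$, to obtain
$$\sum_tg_t\le\frac{12}\epsilon\Big[\Big(144e^H+\frac{16}{\gamma^2}\Big)\sum_t\Lambda_t+\frac9{\gamma^2}\sum_t\sigma_t\Big].$$
Multiplying by $q+\eta\le10q/\epsilon$ yields
$$(q+\eta)\sum_tg_t\le\Big(\frac{17280\,qe^H}{\epsilon^2}+\frac2{15}\Big)\sum_t\Lambda_t+\frac3{40}\sum_t\sigma_t .$$
Since $qe^H=\exp(-\epsilon L/4+6\sqrt L+1)\to0$ as $\theta\to0$, the first coefficient is at most 1 for small enough $\theta_0$. Since $q\le\frac1{30}$, we have $\frac3{40}\le\kappa$. So (4) holds, and Lemma 2 completes the proof. □

## 4 Lower Bounds to the Exponent

In this section the source is uncoded. The *distance* between two input words is $-\ln\sum_y\sqrt{P(y)P'(y)}$, where $P$ and $P'$ are their output laws. Distances add over the relays, and a maximum-likelihood decoder confuses two words with probability at most $e^{-\text{distance}}$. A forwarding relay contributes $E_{\rm F}$ for each position where the words differ.

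### 4.1 Uncoded Transmission with Pivoting Relays

**Definition 1.** *A* pivoting relay *splits its received symbols into blocks $(V_1,\dots,V_d)$ and sends $(V_1,V_1V_2,\dots,V_1V_d)$, each symbol one channel use late. We call $V_1$ the* pivot.

The other relays let the destination predict $V_2,\dots,V_d$ slightly better than chance. From a long block it can therefore infer the pivot almost perfectly, at little cost to the other symbols. A related idea, carrying an extra bit in the choice of how a block is coded, appears in [15].

**Theorem 3.** *We have $E(d)>E_{\rm F}$ whenever $d\ge2$ and*
$$(1-\theta^2\rho^2)^{(d-2)/2}\Big(d\rho^2+\frac1{1-\theta^2}\Big)<\sqrt{1-\rho^2}. \tag{16}$$
*In particular, $d^*$ is finite for all $p_s,p_d\in(0,\frac12)$.*

*Proof.* Put $z=\sqrt{1-q\rho^2}$ and $y=\sqrt{1-\rho^2}$. For a random variable $M\in[-1,1]$ and $0<c<1$, concavity gives
$$-\ln\mathbb E\sqrt{1-cM^2}\ge-\tfrac12\ln(1-c)-\frac{c\,\mathbb E(1-M^2)}{2(1-c)}. \tag{17}$$
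Given the pivot, the outputs of a block are independent. The first has mean $\rho V_1$, and the $j$-th has mean $\theta\rho u_jV_1$ for $j\ge2$.

First flip one input $u_j$ with $j\ge2$. Let $M$ be the mean of $V_1$ given the other $d-1$ outputs. The distance is the left side of (17) with $c=q\rho^2$. Moreover,
$$\mathbb E(1-M^2)\le\mathbb E\sqrt{1-M^2}=\sqrt{1-q}\;yz^{d-2}.$$
So the distance is at least $E_{\rm F}-q\rho^2yz^{d-2}/(2z^2)$.

Next flip $u_1$. Let $M$ be the mean of $V_1$ given all $d$ outputs, under a uniform prior on $V_1$. The distance is the left side of (17) with $c=q$, and now $\mathbb E(1-M^2)\le yz^{d-1}$. Since $-\frac12\ln(1-q)\ge E_{\rm F}+qy^2/(2z^2)$, the distance is at least
$$E_{\rm F}+\frac{qy^2}{2z^2}-\frac{qyz^{d-1}}{2(1-q)} .$$
These lower bounds, summed over the $d$ positions, are at least $dE_{\rm F}+\Gamma$, where
$$\Gamma=\frac{qy}{2z^2}\Big[y-z^{d-2}\Big(d\rho^2+\frac1{1-q}\Big)\Big].$$
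Condition (16) says that $\Gamma>0$.

For each of the $d$ possible block alignments, use $\lfloor K/(4d)\rfloor$ pivoting relays, which forward until their first block begins. Let the remaining relays, at least $3K/4$ of them, always forward.

To decode bit $t$, apply maximum-likelihood decoding to the source symbols within $d-1$ positions of $t$. Use all forwarded versions of these symbols, and the block containing $t$ from each relay that has begun pivoting by then. These outputs all arrive by time $t+d$.

Words that differ only at $t$ have distance at least $KE_{\rm F}+\lfloor K/(4d)\rfloor\Gamma$. Words that differ in two or more positions have distance at least $\frac32KE_{\rm F}$. There are at most $2^{2d-1}$ words, so the union bound gives
$$E(d)\ge\min\{E_{\rm F}+\Gamma/(4d),\ \tfrac32E_{\rm F}\}>E_{\rm F}. \qquad\square$$

For $p_s=0.4$ and $p_d=0.1$, Theorems 1 and 3 give $31\le d^*\le490$.

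**The bounds meet when the first hop is very noisy**

**Theorem 4.** *Let $\theta\to0$ with $\rho$ bounded away from 1.*

1. *If $\rho/\theta\to\infty$, and in particular if $p_d$ is fixed, then*
$$d^*=(4+o(1))\frac{\ln(1/\theta)}{\theta^2\rho^2}.$$
2. *If $\rho\ge\theta$, which includes the case $p_s=p_d$, then*
$$d^*=\Theta\Big(\frac{\ln(1/\theta)}{\theta^2\rho^2}\Big).$$

*Proof.* Fix $\epsilon>0$ and take $d=\lceil(4+\epsilon)(\theta\rho)^{-2}\ln(1/\theta)\rceil$. The left side of (16) is $O(\theta^{\epsilon/2}\ln(1/\theta))$, while the right side is bounded away from zero. This gives the upper bound in both parts.

For small $\epsilon$, Theorem 2 shows that $d^*$ eventually exceeds the right side of (7). There, $\rho+480\theta/\epsilon$ is $(1+o(1))\rho$ in part 1 and $O(\rho)$ in part 2. □

Since $\theta\rho=1-2p$, part 1 is the formula in the abstract.

### 4.2 Uncoded Transmission with Parity Relays

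We now fix the first hop and let the second hop become very noisy. Define
$$\mu=\max_{k\ge1}k\theta^{2k-2}.$$

**Theorem 5.** *Fix $p_s\in(0,\frac12)$. For every fixed $d$, $\limsup_{\rho\to0}E(d)/E_{\rm F}\le\mu$. Moreover,*
$$\lim_{d\to\infty}\ \liminf_{\rho\to0}\ \frac{E(d)}{E_{\rm F}}=\mu .$$

*Proof.* For the upper bound, use the setting of Lemma 1. Let $F_t=(G,V_1,\dots,V_{t-d-1},U_{-t})$ and $m_t'=\mathbb E[V_t|F_t,O_t]$. By convexity, $\mathbb EB(m_t^2)\le\mathbb EB(m_t'^2)$.

Given $F_t$, only the outputs at times $s\in(t-d,t+d]$ matter. Their likelihood is proportional to $\prod_s(1+\rho Y_sX_s)$. Expanding in $\rho$ gives $m_t'=\rho\sum_sY_s\mathbb E[V_tX_s|F_t]+O(\rho^2)$, and the terms with $s\le t$ vanish. Hence
$$\mathbb EB(m_t'^2)=\frac{q\rho^2}2\sum_{t<s\le t+d}\mathbb E\big(\mathbb E[V_tX_s|F_t]\big)^2+O(\rho^3), \tag{18}$$
where the implied constants depend only on $d$ and $\theta$.

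For each $s$, condition on $(G,V_1,\dots,V_{s-d-1})$ and take the Fourier expansion [16]
$$X_s=\sum_{A\subseteq[s-d,s-1]}c_A\prod_{j\in A}V_j,\qquad\sum_Ac_A^2=1 .$$
Adding this conditioning can only increase the $(t,s)$ term of (18), which then becomes $\mathbb E\sum_{A\ni t}\theta^{2|A|-2}c_A^2$. Summing over $t$ gives at most $\mu$. Lemma 1 now gives $E(d)\le\mu q\rho^2/2+O(\rho^3)$, while $E_{\rm F}\sim q\rho^2/2$.

For the lower bound, fix $k$ and a large block length $N$. A *parity relay* stores a block of $N$ received symbols. During the next block it sends $N$ products, each specified by a list of $k$ positions with repetitions allowed. Let a fraction $N^{-1/2}$ of the relays forward, and divide the rest evenly among the $N^{kN}$ possible choices of lists. Decoding each block by maximum likelihood takes delay $2N-1$.

Expanding the output laws in $\rho$, a parity relay contributes the distance
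$$\frac{\rho^2}8\sum_{j=1}^N\big(\mathbb E[X_j|u]-\mathbb E[X_j|u']\big)^2+O(\rho^3)$$
between input blocks $u$ and $u'$. The difference of means has magnitude at least $2\theta^k$ when an odd number of entries of the $j$-th list are positions where the blocks differ.

If the blocks differ in $e\le N/2$ positions, this happens for a fraction
$$\tfrac12\big(1-(1-2e/N)^k\big)\ge\tfrac12\big(1-(1-2/N)^k\big)$$
of the lists. If $e>N/2$, the forwarding relays alone give an exponent of at least $\frac12\sqrt NE_{\rm F}$. Therefore
$$\liminf_{\rho\to0}\frac{E(2N-1)}{E_{\rm F}}\ge\min\Big\{\frac{\sqrt N}2,\ (1-N^{-1/2})\,\theta^{2k-2}\,\frac N2\big(1-(1-2/N)^k\big)\Big\}.$$
The right side tends to $k\theta^{2k-2}$ as $N\to\infty$. Maximizing over $k$ completes the proof. □

**Remark 2.** We have $\mu=1$ exactly when $\theta^2\le\frac12$, that is, when $p_s\ge(2-\sqrt2)/4\approx0.146$. For smaller $p_s$, the critical delay stays bounded as $p_d\to\frac12$. Also, $\mu\sim1/(4ep_s)$ as $p_s\to0$. So there is no universal bound on the factor by which a finite delay can improve on forwarding.

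## 5 Reflection

When the first hop is very noisy, the exponent of the uncoded scheme of [1] cannot be improved at all by moderate delays, whatever memory the source and the relays have. For a fixed second hop, Theorem 4 identifies the critical delay with its leading constant. Beyond that delay coding helps, although by Remark 1 it multiplies the exponent by at most $1/(1-\theta^2)$.

When the first hop is nearly clean and the second is very noisy, the conclusion is reversed. A delay that stays bounded as $p_d\to\frac12$ multiplies the exponent by a factor of order $1/p_s$, and parity relays attain the best limiting factor.

These results concern the exponent in $K$, at one bit per channel use, with equally noisy links in each hop. They do not determine the capacity for finite $K$. We have not found the leading constant of $d^*$ when $\rho$ is comparable to $\theta$. Our bounds on $d^*$ also differ in order when $\rho=o(\theta)$.

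# References

[1] L. Ong, S. J. Johnson, and C. M. Kellett, "The binary-symmetric parallel-relay network," arXiv:1004.2303, 2010.

[2] L. Ong, S. J. Johnson, and C. M. Kellett, "On the capacity of the binary-symmetric parallel-relay network," arXiv:1207.3574, 2012.

[3] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, vol. 54, no. 11, 2008.

[4] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Math. Control Signals Syst.*, vol. 1, no. 2, 1988.

[5] T. Berger, Z. Zhang, and H. Viswanathan, "The CEO problem," *IEEE Trans. Inf. Theory*, vol. 42, no. 3, 1996.

[6] D. Gündüz, Y. Liu, and Y. Liu, "An improved upper bound on the capacity of the primitive diamond relay channel," arXiv:2610.12034, 2026.

[7] A. Nayyar and D. Teneketzis, "On the structure of real-time encoders and decoders in a multi-terminal communication system," arXiv:0910.4955, 2009.

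[8] H. Asnani and T. Weissman, "On real time coding with limited lookahead," arXiv:1105.5755, 2011.

[9] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Inf. Control*, vol. 10, no. 1, 1967.

[10] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, no. 6, 1976.

[11] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*. Springer, 2017.

[12] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

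[15] E. G. Larsson and R. Moosavi, "Piggybacking an additional lonely bit on linearly coded payload data," *IEEE Wireless Commun. Lett.*, vol. 1, no. 4, 2012.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
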